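# Short Proofs of Learnability for a Single Non-monotonic Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu (2022) showed that gradient descent (GD) learns a neuron $x\mapsto\sigma(w^Tx)$ even when $\sigma$ is not monotonic. We give short, self-contained proofs. For general inputs, the key estimate reduces to the variance of the uniform distribution on a square, and the initialization is handled by a first-moment bound. The rate and the probability of convergence both improve. For Gaussian inputs, we concentrate a weighted covariance matrix in place of the gradient. This removes truncation and chaining, and it gives convergence to the exact target from $\tilde O(d)$ samples. Three details of the original statements are false as printed. We correct them and give a counterexample to each.

## 1 Introduction

Let $w^*\in\mathbb R^d$ be an unknown unit vector, and let inputs $x\sim\mathcal D$ carry the labels $\sigma(w^{*T}x)$. Given independent samples $x_1,\dots,x_n$, the population and empirical risks are

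$$
\mathcal R(w)=\tfrac12\mathbb E\big[(\sigma(w^Tx)-\sigma(w^{*T}x))^2\big],\qquad
\hat{\mathcal R}_n(w)=\frac1{2n}\sum_{i=1}^n(\sigma(w^Tx_i)-\sigma(w^{*T}x_i))^2 .
$$

The main theorem of Wu (2022, Section 3.1) concerns inputs whose planar marginals have densities bounded below near the origin, and activations whose increasing part dominates. It states that GD from a small random initialization converges to $w^*$ exponentially fast, with probability close to $1/2$. The proof imports two lemmas of Yehudai and Shamir (2020): an estimate for an integral over a circular sector, and a bound on the initialization. For Gaussian inputs, Wu also proves finite-sample guarantees under weaker shape conditions on $\sigma$, by truncating and chaining an empirical process.

Our **main contributions** are the following.

- We prove the main theorem without quoting any lemma (Theorem 3.4). One square, whose size does not depend on the angle between $w$ and $w^*$, replaces the sector. The initialization needs no tail bound.
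- We prove both Gaussian finite-sample guarantees from one union bound (Section 5). The gradient is a matrix times $w-w^*$, and the weights in this matrix are bounded. Sampling therefore perturbs the rate of convergence and leaves no error floor.
- We show that one hypothesis and two initialization constants in the original statements need correction (Appendix A). Each change is stated where it occurs. Apart from these changes, our statements imply the original ones.

### 1.1 Related work

**General input distributions.** The plan of Section 3 is due to Yehudai and Shamir (2020): project onto a plane, keep a region where both pre-activations are positive, and trap GD in the unit ball around $w^*$. Wu (2022) added the idea of paying for negative slopes with a second-moment bound. The sector estimate (Yehudai and Shamir, 2020, Lemma B.1) is itself proved by integrating over inscribed rectangles, whose sides depend on the angle. Frei et al. (2020) reuse it, and Vardi et al. (2021) adapt it to ReLU neurons with a bias. Our change is to align a single square with $w$, so that no integral has to be evaluated. Later work on non-monotonic activations includes Wang et al. (2023), who use a surrogate loss, and Bruna et al. (2023) and Young (2026), who study online SGD under other input assumptions.

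**Gaussian inputs and finite samples.** The population arguments of Section 4 are Wu's. For the Hermite approach, see also Dudeja and Hsu (2018) and Ben Arous et al. (2021). Factoring the gradient through an averaged derivative is a familiar device (Oymak and Soltanolkotabi, 2019; Han, 2025). The covering argument, with Markov's inequality for the Lipschitz constant, follows Mei et al. (2018). Exact recovery from zero initialization was shown for ReLU by Soltanolkotabi (2017). Our simplification comes from applying the covering argument to the matrix factor.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and take $d\ge2$. The activation is locally Lipschitz, and $\sigma'$ is a fixed, everywhere defined version of its derivative. As in Wu (2022), the gradient is

$$\nabla\mathcal R(w)=\mathbb E[(\sigma(w^Tx)-\sigma(w^{*T}x))\sigma'(w^Tx)x],$$

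and GD means the flow $\dot w_t=-\nabla\mathcal R(w_t)$. Recall that a coordinate of a uniform point on $\mathbb S^{d-1}$ has density proportional to $(1-s^2)^{(d-3)/2}$.

**Factoring the gradient.** Define

$$k(u,v)=\sigma'(u)\int_0^1\sigma'(v+s(u-v))\,ds,\qquad k_w(x)=k(w^Tx,w^{*T}x).$$

Since $(\sigma(u)-\sigma(v))\sigma'(u)=k(u,v)(u-v)$, we have

$$\nabla\mathcal R(w)=\mathbb E\big[k_w(x)\,xx^T(w-w^*)\big].\tag{1}$$

## 3 The General Result

**Assumption 3.1.** There are $\alpha,\beta,\gamma,\tau>0$ and $\zeta\ge0$ with the following properties.

- **Input distribution:** $\mathbb E[xx^T]\preceq\tau I_d$, and the projection of $x$ onto any two-dimensional subspace has density at least $\beta$ on the centered disk of radius $\alpha$.
- **Activation:** $\sigma'\ge\gamma$ on $(0,\alpha)$, and $\sigma'(z_1)\sigma'(z_2)\ge-\zeta^2$ for all $z_1,z_2$.

The condition involving $\gamma$ is the one in Wu's introduction and proof. The "sup" in the displayed assumption there is a misprint for "inf".

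Wu also takes $\sigma$ increasing on $[0,\infty)$, which we do not need, and prints the product condition only for $z_1\ge0\ge z_2$. However, the original proof uses $k\ge-\zeta^2$ everywhere, and the theorem fails under the printed condition alone (Appendix A.1). We use the product condition only through this same inequality. The printed assumption implies ours whenever $\sup_{z<0}\sigma'\le\sup_{z\ge0}\sigma'$, as for SiLU and GELU.

**Proposition 3.2.** *Under Assumption 3.1, every $w$ with $\|w-w^*\|<1$ satisfies*

$$\langle\nabla\mathcal R(w),w-w^*\rangle\ge\Lambda\|w-w^*\|^2,\qquad \Lambda=\frac{(\gamma^2+\zeta^2)\beta\alpha^4}{192}-\tau\zeta^2 .$$

*Proof.* Put $\xi=w-w^*$. From $\|\xi\|<1$ we get $\|w\|<2$ and $w^Tw^*>0$. In a plane containing $w$ and $w^*$, choose orthonormal coordinates in which $w=(\|w\|,0)$ and both coordinates of $w^*$ are nonnegative. Let $y$ be the projection of $x$ onto this plane, and let

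$$Q=(0,\alpha/2)^2 .$$

If $y\in Q$, then $\|y\|<\alpha$, and both $w^Tx$ and $w^{*T}x$ lie in $(0,\alpha)$. Thus $k_w(x)\ge\gamma^2$ when $y\in Q$, while $k_w(x)\ge-\zeta^2$ always. By (1),

$$\langle\nabla\mathcal R(w),\xi\rangle=\mathbb E[k_w(x)(\xi^Tx)^2]\ge(\gamma^2+\zeta^2)\,\beta\int_Q(\xi^Ty)^2\,dy-\tau\zeta^2\|\xi\|^2 .$$

The square has area $\alpha^2/4$, and its uniform distribution has covariance $(\alpha^2/48)I_2$. A second moment is at least the variance, so the integral is at least $\alpha^4\|\xi\|^2/192$. ∎

### 3.1 Convergence

It remains to start inside the unit ball around $w^*$.

**Lemma 3.3.** *Let $d\ge3$, $\eta>0$, $\kappa\ge0$ and $w_0\sim\mathcal N(0,\eta^2I_d)$. Then*

$$\mathbb P\{\|w_0-w^*\|^2<1-\kappa\eta^2d\}\ge\frac12-\frac{(1+\kappa)\eta d}{5}.$$

*Proof.* The variables $\rho=\|w_0\|/\eta$ and $a=w_0^Tw^*/\|w_0\|$ are independent, and the event is $\{a>\frac\eta2(\rho+\kappa d/\rho)\}$. The density of $a$ is even and takes its maximum, say $p$, at $0$. Since $\rho a\sim\mathcal N(0,1)$, comparing densities at $0$ gives $p\,\mathbb E[1/\rho]=1/\sqrt{2\pi}$. Jensen's inequality gives $\mathbb E\rho\le\sqrt d\le d\,\mathbb E[1/\rho]$. Conditioning on $\rho$, we find that the probability is at least

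$$\frac12-\frac{p\eta}{2}\,\mathbb E\Big[\rho+\frac{\kappa d}{\rho}\Big]\ge\frac12-\frac{(1+\kappa)\eta d}{2\sqrt{2\pi}},$$

and $2\sqrt{2\pi}>5$. ∎

**Theorem 3.4.** *Let Assumption 3.1 hold with $\Lambda>0$. Let $d\ge3$, $\kappa\ge0$ and $w_0\sim\mathcal N(0,\eta^2I_d)$ with $\eta>0$. With probability at least $\frac12-\frac{(1+\kappa)\eta d}5$,*

$$\|w_0-w^*\|^2<1-\kappa\eta^2d\qquad\text{and}\qquad\|w_t-w^*\|^2\le e^{-2\Lambda t}\quad\text{for all }t\ge0 .$$

*Proof.* Work on the event of Lemma 3.3. Until $\|w_t-w^*\|$ first reaches $1$, Proposition 3.2 gives $\frac{d}{dt}\|w_t-w^*\|^2\le-2\Lambda\|w_t-w^*\|^2$. The distance is therefore nonincreasing and never reaches $1$. Integrating the inequality finishes the proof. ∎

**Relationship with the original statement.** For $\eta\le1/(\sqrt2d)$, Wu claims $\|w_t-w^*\|^2\le e^{-\lambda t}$ with probability at least $\frac12-\frac{\eta d}4-1.2^{-d}$, provided that

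$$\lambda=(\gamma^2+\zeta^2)\beta\alpha^4\,\frac{\sin^3(\pi/8)}{8\sqrt2}-\tau\zeta^2>0 .$$

The numerical factor is below $1/200$, so $\Lambda>\lambda$. Taking $\kappa=1/4$ gives this convergence claim with more than twice the rate and without the term $1.2^{-d}$. The restriction $d\ge3$ loses nothing, because the original probability bound is negative for $d\le3$.

The original theorem also asserts $\|w_0-w^*\|\le1-2\eta^2d$ with the same probability. That assertion is false (Appendix A.2). Taking $\kappa=4$ shows that it holds, together with convergence, with probability at least $\frac12-\eta d$.

## 4 Population Dynamics for Gaussian Inputs

From now on $\mathcal D=\mathcal N(0,I_d)$, and $z\sim\mathcal N(0,1)$. To keep Section 5 self-contained, we rederive the two population facts of Wu (2022) that it needs.

### 4.1 Zero Initialization

Let $r_\sigma(b)=\frac12\mathbb E[(\sigma(bz)-\sigma(z))^2]$. Here we take the flow to have unique solutions, which is automatic under the smoothness assumption of Section 5.

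**Lemma 4.1.** *Suppose that $r_\sigma'(b)\le-c(1-b)$ on $[0,1]$ for some $c>0$. Then GD from $w_0=0$ satisfies $\|w_t-w^*\|\le e^{-ct}$.*

*Proof.* The component of $x$ orthogonal to $w^*$ is centered and independent of $w^{*T}x$, so $\nabla\mathcal R(bw^*)=r_\sigma'(b)w^*$. Hence $w_t=b_tw^*$ with $\dot b_t=-r'_\sigma(b_t)$. Since $r'_\sigma(0)<0=r_\sigma'(1)$, we have $b_t\in[0,1]$, and so $\dot b_t\ge c(1-b_t)$. ∎

For SiLU and GELU, $\sigma(z)=z/2+g(z)$ with $g$ even and nondecreasing on $[0,\infty)$. Then $r_\sigma(b)=(1-b)^2/8+r_g(b)$, and $r_g$ is nonincreasing on $[0,1]$. So the hypothesis holds with $c=1/4$.

### 4.2 Random Initialization

Here GD is the Riemannian flow $\dot w_t=-P_{w_t}\nabla\mathcal R(w_t)$ on $\mathbb S^{d-1}$, where $P_w=I_d-ww^T$. Assume $\mathbb E[\sigma(z)^2]<\infty$, expand $\sigma=\sum_i\hat\sigma_ih_i$ in orthonormal Hermite polynomials, and set

$$q_\sigma(\delta_1)=\hat\sigma_1^2-\sum_{i\ge1}2i\,\hat\sigma_{2i}^2\,\delta_1^{2i-1}.$$

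We use the classical identity $\mathbb E[h_i(u)h_j(v)]=\mathbf 1_{i=j}\,a^i$ for jointly Gaussian standard variables $u,v$ with correlation $a$ (O'Donnell, 2014, Proposition 11.31).

**Lemma 4.2.** *Let $\delta_1\in(0,1/2]$. If $w\in\mathbb S^{d-1}$ and $a=w^Tw^*>-\delta_1$, then*

$$-\langle P_w\nabla\mathcal R(w),w^*\rangle\ge q_\sigma(\delta_1)(1-a^2).$$

*A uniform $w\in\mathbb S^{d-1}$ satisfies $a>-\delta_1$ with probability at least $1-\frac12(1-\delta_1^2)^{(d-1)/2}$.*

*Proof.* The identity gives $\mathcal R(w)=f(1)-f(a)$ with $f(a)=\sum_i\hat\sigma_i^2a^i$. For $a<1$ the left side is therefore $f'(a)(1-a^2)$, and $f'(a)\ge q_\sigma(\delta_1)$ term by term. For $a=1$ both sides vanish.

For the probability, substitute $1-s^2=(1-\delta_1^2)(1-t^2)$. Then $s\ge t$, so $ds\le(1-\delta_1^2)\,dt$ and

$$\int_{\delta_1}^1(1-s^2)^{\frac{d-3}2}ds\le(1-\delta_1^2)^{\frac{d-1}2}\int_0^1(1-t^2)^{\frac{d-3}2}dt .$$

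The last integral is half of the total mass. ∎

## 5 Learning from Finitely Many Samples

We adopt Wu's smoothness condition.

**Assumption 5.1.** $\sigma$ is twice differentiable, with $|\sigma'|\le L$ and $|\sigma''|\le L$.

Below, $\lesssim$ hides constants that depend only on $L$. The definition of $k$ gives $|k|\le L^2$ and $|k(u,v)-k(u',v)|\le2L^2|u-u'|$. Define the symmetric matrices

$$A(w)=\mathbb E[k_w(x)xx^T],\qquad\hat A(w)=\frac1n\sum_{i=1}^nk_w(x_i)x_ix_i^T .$$

As in (1),

$$\nabla\mathcal R(w)=A(w)(w-w^*),\qquad\nabla\hat{\mathcal R}_n(w)=\hat A(w)(w-w^*).\tag{2}$$

We use two textbook facts (Vershynin, 2018, Section 2.8 and Corollary 4.2.13).

- **Bernstein's inequality.** Let $X_1,\dots,X_n$ be i.i.d. with $|X_i|\le Bz_i^2$, where $z_i\sim\mathcal N(0,1)$. With probability at least $1-2e^{-s}$, their average is within $CB(\sqrt{s/n}+s/n)$ of its mean, where $C$ is an absolute constant.
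- **Nets.** A ball or sphere of radius $r$ in $\mathbb R^d$ contains an $h$-net with at most $(1+2r/h)^d$ points.

**Proposition 5.2.** *Under Assumption 5.1, there is $C_0\ge L^2$, depending only on $L$, with the following property. Let $n\ge3$ and $\delta\in(0,1)$, and suppose that $\varepsilon:=C_0\sqrt{d\log(n/\delta)/n}\le L^2$. Then, with probability at least $1-\delta$,*

$$\sup_{\|w\|\le3}\|\hat A(w)-A(w)\|\le\varepsilon.\tag{3}$$

*Proof.* Put $\ell=\log(n/\delta)>1$, so that $d\ell\le n$. We must bound $Z(w,u)=u^T(\hat A(w)-A(w))u$ over $\|w\|\le3$ and $\|u\|=1$. Take $h$-nets of these two sets with $h=\delta/n^2$. They give at most $(7/h)^{2d}\le e^{8d\ell}$ pairs.

Since $|k_w(x)(u^Tx)^2|\le L^2(u^Tx)^2$, Bernstein's inequality applies to each pair. Take $s=10d\ell$. With probability at least $1-2e^{-2d\ell}\ge1-\delta/2$, we get $|Z|\lesssim\sqrt{d\ell/n}$ at all pairs.

Moving $w$ and $u$ to their nearest net points changes $k_w(x)(u^Tx)^2$ by at most $hH(x)$, where $H(x)=2L^2(\|x\|^3+\|x\|^2)$. So $Z$ changes by at most $h(\frac1n\sum_iH(x_i)+\mathbb EH)$. We have $\mathbb EH\lesssim d^{3/2}$. By Markov's inequality, with probability at least $1-\delta/2$, this change is $\lesssim d^{3/2}/n^2\le\sqrt{d/n}$. ∎

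The remaining arguments are deterministic. Write $\hat w_t$ for GD on $\hat{\mathcal R}_n$.

**Proposition 5.3 (Zero initialization).** *Let Assumption 5.1 and the hypothesis of Lemma 4.1 hold. There are $\mu>0$ and $\varepsilon_0\in(0,L^2]$, depending only on $\sigma$, such that if (3) holds with $\varepsilon\le\varepsilon_0$, then GD from $\hat w_0=0$ satisfies*

$$\|\hat w_t-w^*\|\le e^{-\mu t/2}\quad\text{for all }t\ge0 .$$

*Proof.* The eigenvalues of $A(w^*)$ are $\mathbb E[\sigma'(z)^2]$ and $\mathbb E[z^2\sigma'(z)^2]$. Both are positive because $\sigma$ is not constant. Let $\mu\le L^2$ be the minimum of these two numbers and $c$. The map $A$ is $K$-Lipschitz with $K=4L^2$, since $\mathbb E[|v^Tx|(u^Tx)^2]\le2\|v\|$ for unit $u$. Set $M=e^{6K/\mu}$ and $\varepsilon_0=\mu/(2M+2)$.

Let $w_t$ be population GD from zero, so that $\|w_t-w^*\|\le e^{-\mu t}$. By (2), the difference $\Delta_t=\hat w_t-w_t$ obeys

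$$\dot\Delta_t=-\hat A(\hat w_t)\Delta_t-\big(\hat A(\hat w_t)-A(w_t)\big)(w_t-w^*).$$

As long as $\|\hat w_t-w^*\|\le2e^{-\mu t/2}$, the bound (3) applies and gives

$$\hat A(\hat w_t)\succeq(\mu-\varepsilon-2Ke^{-\mu t/2})I_d,\qquad\|\hat A(\hat w_t)-A(w_t)\|\le\varepsilon+K\|\Delta_t\|.$$

Hence $D_t=e^{\mu t}\|\Delta_t\|$ satisfies $D_0=0$ and $\dot D_t\le(\varepsilon+3Ke^{-\mu t/2})D_t+\varepsilon$ almost everywhere. Grönwall's inequality gives $D_t\le M\varepsilon te^{\varepsilon t}$, so

$$\|\hat w_t-w^*\|\le e^{-\mu t}(1+M\varepsilon te^{\varepsilon t})\le e^{-\mu t+(M+1)\varepsilon t}\le e^{-\mu t/2}.$$

By continuity the threshold $2e^{-\mu t/2}$ is never reached, and the bound holds for all $t$. ∎

**Proposition 5.4 (Random initialization).** *Let Assumption 5.1 hold, let $\delta_1\in(0,1/2]$, and suppose that $q=q_\sigma(\delta_1)>0$. If (3) holds with $\varepsilon\le q/4$, then Riemannian GD from any $\hat w_0\in\mathbb S^{d-1}$ with $\hat w_0^Tw^*>-\delta_1$ satisfies*

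$$\|\hat w_t-w^*\|^2\le12e^{-qt}\quad\text{for all }t\ge0 .$$

*A uniform $\hat w_0$ meets this condition with probability at least $1-\frac12e^{-(d-1)\delta_1^2/2}$.*

*Proof.* Let $a_t=\hat w_t^Tw^*$, so that $\|P_{\hat w_t}w^*\|^2=1-a_t^2$. While $a_t>-\delta_1$, we have $\|\hat w_t-w^*\|^2=2(1-a_t)\le4(1-a_t^2)$. By (2), (3) and Lemma 4.2,

$$\dot a_t\ge q(1-a_t^2)-\varepsilon\|P_{\hat w_t}w^*\|\,\|\hat w_t-w^*\|\ge(q-2\varepsilon)(1-a_t^2)\ge\tfrac q2(1-a_t^2).$$

Thus $a_t$ never decreases, and $y_t=(1-a_t)/(1+a_t)$ satisfies $\dot y_t\le-qy_t$ and $y_0\le3$. Finally, $\|\hat w_t-w^*\|^2\le4y_t$. The probability bound follows from Lemma 4.2. ∎

**Relationship with the original statements.** For zero initialization, Wu's bound is

$$\|\hat w_T-w^*\|\le\epsilon_n^{C_1/(C_1+C_2)},\qquad T=\frac{\log(1/\epsilon_n)}{C_1+C_2},\qquad\epsilon_n=C_3\sqrt{\frac{d\log^3(n/\delta)}n}.$$

Take $C_1=\mu/2$, $C_3=C_0/\varepsilon_0$ and any $C_2>0$. Then $T\ge0$ forces $\varepsilon\le\varepsilon_0$, and the bound is Proposition 5.3 at $t=T$.

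For random initialization, note that $q\le\hat\sigma_1^2\le L^2$, so Proposition 5.2 applies when $\varepsilon\le q/4$. When $\varepsilon>q/4$, we trivially have $\|\hat w_t-w^*\|^2\le4\le16\varepsilon/q$. In both cases,

$$\|\hat w_t-w^*\|^2\le12e^{-qt}+16\varepsilon/q .$$

This implies Wu's bound $\|\hat w_t-w^*\|^2\lesssim e^{-qt/2}+q^{-1}\sqrt{d\log^3(n/\delta)/n}$ on the same initialization event. The failure probability of that event is printed there as $\frac12e^{-d\delta_1^2}$, which is too small (Appendix A.3).

## 6 Conclusion

Both parts of the analysis rest on the weight $k$ in (1). For general inputs, $k$ is at least $\gamma^2$ on a square and at least $-\zeta^2$ elsewhere, which gives exponential convergence. For Gaussian samples, $k$ is bounded and Lipschitz, which gives exact recovery once $n$ exceeds a constant multiple of $d\log(n/\delta)$. We have not tried to remove the logarithm or to optimize how this constant depends on $\sigma$.

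## Appendix A: Counterexamples to the Printed Statements

The proofs above do not use this appendix. It shows that each of the three printed details has to be changed.

### A.1 The product condition

Let $d=4$ and $w^*=(1,0,0,0)$. Let $\mathcal D$ be the equal mixture of the uniform distributions on the balls $B(0,1)$ and $B(-4w^*,1/10)$. The input assumption holds with $\alpha=1/2$, $\tau=17$ and some $\beta>0$. Put $\gamma=1$, and fix $\zeta\in(0,1)$ so small that Wu's $\lambda$ is positive.

Let $\sigma$ be continuous with $\sigma(0)=0$, and let its slopes on $(-\infty,-3)$, $(-3,-2)$ and $(-2,\infty)$ be $S$, $-\zeta^2$ and $1$. The printed assumption holds for every $S\ge2$.

Consider $w$ with $\|w\|\le2$ and $w^Tw^*=5/8$. On the first ball, $\sigma$ acts as the identity on both pre-activations, and the contribution to $\langle\nabla\mathcal R(w),w^*\rangle$ is at least $-1$. On the second ball, $u=w^Tx\in[-2.7,-2.3]$ and $v=w^{*T}x\in[-4.1,-3.9]$, so

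$$(\sigma(u)-\sigma(v))\,\sigma'(u)\,v\ge3.9\,\zeta^2(0.9S-1).$$

For large $S$ we thus have $\langle\nabla\mathcal R(w),w^*\rangle>0$ at all such $w$. A trajectory that stays in $\{\|w\|\le2\}$ then cannot cross the level $w^Tw^*=5/8$ upward.

The claimed convergence bound forces $\|w_t\|\le2$ and $w_t\to w^*$, so it requires $w_0^Tw^*\ge5/8$. As $\eta\to0$, the probability of this event tends to $0$. The claimed lower bound tends to $\frac12-1.2^{-4}>0$.

### A.2 The initial margin

Take $\eta=1/(2d)$ and write $w_0=\eta g$. The printed event $\|w_0-w^*\|\le1-2\eta^2d$ implies $\|w_0-w^*\|^2\le1-2\eta^2d$, which is the event in Yehudai and Shamir (2020, Lemma 5.1). The latter is equivalent to

$$g^Tw^*\ge\frac12+\frac{\|g\|^2}{4d}.$$

As $d\to\infty$, its probability tends to $\mathbb P\{z\ge3/4\}<0.23$. The claimed lower bound tends to $3/8$.

### A.3 The exponent for spherical initialization

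Let $\sigma(z)=sz+1-\cos z$. Its odd part is linear, so the function $f$ from the proof of Lemma 4.2 satisfies $f'(-b)=q_\sigma(b)=s^2-G(b)$ for $b\in(0,1)$. Here $G$ is positive, strictly increasing and independent of $s$. Choose $s$ with $G(1/2)<s^2<G(3/5)$.

The hypotheses then hold with $\delta_1=1/2$, but the population flow has $\dot a_t<0$ at the level $a_t=-3/5$. For large $n$, the same holds for the empirical flow on the event (3). So GD fails whenever $a_0<-3/5$. By the density recalled in Section 2, this has probability $(4/5)^{d+o(d)}$. Since $\log(5/4)<1/4$, it exceeds the claimed $\frac12e^{-d/4}$ for large $d$.
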